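# Distance-Preserving Eulerian Extensions of Directed Networks: Theory and Examples

Claude

*Autonomous unpublished manuscript*

ABSTRACT

A strongly connected digraph of order $N$ can be made Eulerian by adding fewer than $N$ vertices. We ask how many vertices are needed if no distance between original vertices may shrink. Let $\sigma_i$ be the sum of the $i$ largest differences between in-degree and out-degree. We prove that, uniformly over all such sequences, the worst-case answer is
$$(1+o(1))\sum_{i=1}^{N-1}\Big(\tfrac12\big\lceil 2\sqrt{\sigma_i+1}\,\big\rceil-1\Big).$$
Consequently $(\pi/8+o(1))N^2$ vertices always suffice. The constant $\pi/8$ is best possible, and only digraphs close to a transitive tournament approach it. We also give the asymptotic answer for sparse networks and for networks of sublinear diameter, and show that the optimum for a given network is hard to approximate. Finally, we extend the known diameter bounds for almost Eulerian digraphs to the whole range of imbalance in which the minimum degree improves on the trivial bound by a constant factor.

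## 1. INTRODUCTION

A strongly connected digraph is *Eulerian* if every vertex has equal in-degree and out-degree. Such digraphs behave in many respects like undirected graphs. For example, a large minimum degree forces a small diameter, which is false for digraphs in general. Real networks are seldom Eulerian, so it is tempting to balance a network with artificial vertices and study the balanced network instead.

### 1.1. The Aspirations of the Work

Safaei and Sergienko [1] take this route in their study of correspondent banking (CB) networks. Their Proposition 2 makes the giant strongly connected component Eulerian by adding $M=\max_v|I_v-O_v|$ *nominal* vertices, where $I_v$ and $O_v$ are the in-degree and out-degree of $v$. They then apply a diameter bound for Eulerian digraphs and read the result as a bound for the original component.

The last step is justified if the nominal vertices create no shortcuts, but the construction does not ensure this. Section 4 gives a network of diameter $N-1$ for which the procedure reports a diameter below 20. This suggests the following question.

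> *How many nominal vertices are needed to make a network Eulerian without changing any of its distances?*

### 1.2. Literature Review

Erdős and Kelly [2] found the least number of vertices that must be added to a graph to make it an induced subgraph of a regular graph with the same maximum degree. Directed versions were studied by Beineke and Pippert [3] and by Górska and Skupień [4]. These extensions need not preserve distances, and neither do the edge additions and deletions of Eulerian editing [5]. If parallel edges are allowed, our question is trivial, because the Chinese postman construction [6] balances a digraph by duplicating its edges. Imbalance sequences were characterized by Mubayi, Will and West [7]. We know of no earlier work on the order of distance-preserving Eulerian extensions.

Soares [8] showed that an Eulerian digraph of order $N$ and minimum degree $\delta$ has diameter at most $3N/(\delta+1)+O(1)$. When there are no 2-cycles and $\delta\ge2$, Knyazev [9] proved the bound $5N/(2\delta+2)$, which Dankelmann [10] later improved. Dankelmann and Volkmann [11] treated digraphs whose edges can be partitioned into at most $\delta-2$ trails.

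### 1.3. Contribution

The number $M$ depends only on the sequence of differences $I_v-O_v$, and we answer the question in terms of the same data. Theorems 1 and 2 determine the worst case for every such sequence, up to a factor that tends to 1 as $N$ grows. The worst case for a given order is $(\pi/8+o(1))N^2$, whereas $M<N$. Theorem 3 shows how much is saved when the diameter is small.

Two appendices complement these results. Appendix A shows that the optimum for an individual network cannot be efficiently approximated unless P = NP. Appendix B supplies what [1] was seeking, a valid diameter bound computed from degrees alone. It extends the range of total imbalance covered in [11] from $\delta-2$ to $\binom{\delta}{2}-2$, which is the limit.

### 1.4. Methodology

The lower bounds count edges across distance levels, a standard method for Eulerian digraphs [8–11]. To carry $t$ extra edges across a cut without a shortcut, the two adjacent levels must have about $\sqrt t$ vertices on average.

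For the upper bound we route the imbalance along a minimum-cost flow, as in [6], and replace each path of the flow by a layered "pipe". The cost of a pipe is concave in its load, as in Gilbert's network design problem [12]. The main obstacle is that a vertex of imbalance $t$ needs $t$ distinct nominal neighbors, and giving each vertex its own would cost as much as the main term. We therefore let vertices share their access to the pipes through a few portals, chosen by the familiar device of hitting long shortest paths [13]. Linear programming duality shows that this sharing does not spoil the main term.

### 1.5. Assumptions and Structure of the Paper

1. All digraphs are finite, with no loops or parallel edges.
2. Networks and their extensions may contain 2-cycles. Our extensions never create a new one, so the bounds of Section 3 also hold when new 2-cycles are forbidden.
3. The network $D(V,E)$ is strongly connected, with $N$ vertices and $m$ edges.

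Section 2 contains the definitions and Section 3 the main theorems. Section 4 gives examples, and Section 5 concludes.

## 2. NETWORK DESIGN AND DEFINITIONS

***Distance:*** $d_D(u,v)$ is the length of a shortest directed path from $u$ to $v$. A *$p$-Clan* is a digraph of diameter at most $p$.

***Imbalance:*** $b(v)=I_v-O_v$. The vertex $v$ is a *surplus* vertex if $b(v)>0$ and a *deficit* vertex if $b(v)<0$. For $S\subseteq V$, the sum $b(S)=\sum_{v\in S}b(v)$ equals the number of edges entering $S$ minus the number leaving it. The *total imbalance* is $B=\sum_v\max\{b(v),0\}$. Every in-degree and out-degree is positive, so $B\le\sum_v(I_v-1)=m-N$.

***Imbalance Sequence:*** the list $\mathbf b=(b_1\ge\dots\ge b_N)$ of all imbalances. It is *admissible* if it belongs to a strongly connected digraph that is not Eulerian, which forces $N\ge3$. The partial sums $\sigma_i=b_1+\dots+b_i$ form a concave sequence with $\sigma_0=\sigma_N=0$ and maximum $B$. If $\sigma_q=B$, then
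$$B\min\Big\{\frac iq,\frac{N-i}{N-q}\Big\}\le\sigma_i\le i(N-i).\tag{1}$$

***Isometric Eulerian Extension:*** an Eulerian digraph $H\supseteq D$ with $d_H(u,v)=d_D(u,v)$ for all $u,v\in V$. The vertices of $V$ are *original* and the others are *nominal*. Every new edge must have a nominal end. We write $\eta(D)$ for the least possible number of nominal vertices.

A weakly connected digraph in which all imbalances vanish is strongly connected. In our constructions it is therefore enough to balance every vertex and keep the weak component containing $D$.

***Width Functions:*** for an integer $t\ge0$, let
$$h(t)=\tfrac12\big\lceil2\sqrt{t+1}\,\big\rceil-1,\qquad \omega(t)=\big\lceil\sqrt{t+1}\,\big\rceil .$$
Thus $h(t)$ is the least value of $(x+y)/2-1$ over positive integers with $xy\ge t+1$. It is attained with $x\le y=\omega(t)$. The function $h$ is non-decreasing, $h(0)=0$, and for $t\ge1$,
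$$\max\{\sqrt t/2,\ \sqrt t-1\}\le h(t)\le\sqrt t,\qquad \omega(t)\le2\sqrt t.\tag{2}$$

***Profile Area:*** $\Phi(\mathbf b)=\sum_{i=1}^{N-1}h(\sigma_i)$. By (1), $\sum_i\sigma_i\ge NB/2$, and by (2), $h(\sigma_i)\ge\sigma_i/(2\sqrt B)$. Hence
$$\Phi(\mathbf b)\ge N\sqrt B/4.\tag{3}$$

## 3. NETWORK ANALYTICS

Theorem 1 shows that $\Phi(\mathbf b)$ nominal vertices can be necessary. Theorem 2 shows that slightly more always suffice. Theorem 3 takes the diameter into account.

### 3.1. Inferences on Strongly Connected Digraphs

**Theorem 1:** For every admissible $\mathbf b$, some strongly connected digraph $D$ with imbalance sequence $\mathbf b$ has $\eta(D)\ge\Phi(\mathbf b)$.

**Proof:** We use two lemmas. On vertices $v_1,\dots,v_N$, call an edge $v_j\to v_i$ *backward* if $j>i$, and *forward* otherwise. The first lemma is close in spirit to the realizations in [7].

**Lemma 1:** There is a transitive digraph $G$ on $v_1,\dots,v_N$ with imbalances $b_1+1,b_2,\dots,b_{N-1},b_N-1$ that has only backward edges and contains $v_N\to v_1$.

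**Proof:** Take a strongly connected digraph with $b(v_i)=b_i$ and delete the edges of a path from $v_1$ to $v_N$. This gives the required imbalances. Among all digraphs with these imbalances, let $G$ have the fewest edges.

The digraph $G$ has no directed cycle, since one could be deleted. It is transitive, since otherwise two edges $x\to y\to z$ could be replaced by $x\to z$. Hence, for every edge $x\to y$, the vertex $y$ has larger in-degree and smaller out-degree than $x$. So all edges are backward.

Suppose that $v_N\to v_1$ is absent. The vertex $v_1$ has an in-neighbor, so by transitivity it has an in-neighbor $x$ of in-degree zero. The vertex $v_N\ne x$ also has in-degree zero, and its imbalance is strictly smaller. So $v_N$ has an out-neighbor $y$ that is not an out-neighbor of $x$, and $y\ne x$. Replace $v_N\to y$ and $x\to v_1$ by $v_N\to v_1$ and $x\to y$. The imbalances and the number of edges are unchanged, so the new digraph also has the properties above. □

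**Lemma 2:** Let $H$ be an isometric Eulerian extension of $D$, and let $\emptyset\ne A\subseteq V$. Let $\Lambda_j$ be the set of vertices of $H$ at distance $j$ from $A$, and let $n_j$ be the number of nominal vertices in it. Suppose that $\Lambda_j$ and $\Lambda_{j+1}$ each contain exactly one original vertex, and that $S=V\cap(\Lambda_0\cup\dots\cup\Lambda_j)$ has $b(S)\ge0$. Then
$$(n_j+n_{j+1})/2\ge h(b(S)).$$

**Proof:** At most $(n_j+1)(n_{j+1}+1)$ edges of $H$ leave $\Lambda_0\cup\dots\cup\Lambda_j$, and equally many enter it. The entering edges include all edges of $D$ that enter $S$. There are at least $b(S)+1$ of these, because some edge of $D$ leaves $S$. The claim follows from the definition of $h$. □

To prove the theorem, add the path $v_1\to v_2\to\dots\to v_N$ to $G$. The resulting digraph $D$ is strongly connected, has imbalance sequence $\mathbf b$, and satisfies $d_D(v_1,v_i)=i-1$. Lemma 2 with $A=\{v_1\}$ gives $(n_{i-1}+n_i)/2\ge h(\sigma_i)$ for $1\le i\le N-1$. Summing over $i$ completes the proof. □

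This lower bound holds even if only the distance from $v_1$ to $v_N$ must be preserved, since that already forces $d_H(v_1,v_i)=i-1$ for all $i$.

Our extensions are built from two devices. The first is essentially Proposition 2 of [1].

**Proposition 1 (junction):** Consider two lists of $f$ vertices each. Suppose that no vertex occurs in both lists and none occurs more than $K$ times. Using at most $K$ nominal middle vertices, we can add $f$ edge-disjoint paths of length two whose starts form the first list and whose ends form the second. No 2-cycle is created.

**Proof:** Order the lists as $x_1,\dots,x_f$ and $y_1,\dots,y_f$ so that equal entries are consecutive. Add the paths $x_i\to z_{i\bmod K}\to y_i$. □

**Proposition 2 (pipe):** For $f,\ell\ge1$, there is a digraph with disjoint layers $W_0,\dots,W_\ell$ and $f+1$ edge-disjoint paths, called *lanes*, each visiting the layers in order, such that:

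- each layer has at most $\omega(f)$ vertices, and each vertex lies on at most $\omega(f)$ lanes;
- there are at most $(\ell+1)(h(f)+1)$ vertices in all.

**Proof:** Take $x\le y=\omega(f)$ attaining $h(f)$. Give the even layers $x$ vertices and the odd layers $y$ vertices. A pair $(i,j)$ defines the path through the $i$th vertex of each even layer and the $j$th vertex of each odd layer. These $xy\ge f+1$ paths are edge-disjoint, and we keep $f+1$ of them. □

We always add only $f$ of the lanes, leaving one spare, and call $f$ the *load*. In a *free pipe*, all vertices are nominal. In a *pipe along* a path $z_0\to\dots\to z_\ell$ of $D$, the interior vertices of the spare lane are identified with $z_1,\dots,z_{\ell-1}$. All other vertices, including both end layers, are nominal. Every added edge then has a nominal end, and the number of nominal vertices is at most
$$(\ell-1)h(f)+2\omega(f).\tag{4}$$

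**Theorem 2:** Every strongly connected digraph $D$ with admissible imbalance sequence $\mathbf b$ satisfies
$$\eta(D)\le\Phi(\mathbf b)+63\,N^{3/4}\sqrt{B\ln N}.$$

**Proof:** We proceed in six steps.

**Step 1: Portals.** Let $R=\lceil\sqrt N\rceil$, and fix a shortest path $P(x,y)$ for every ordered pair of vertices. Fewer than $N^3$ sets consist of $R$ consecutive vertices of a fixed path. In any family of such sets, some vertex lies in at least a fraction $R/N$ of the members. Greedy selection therefore gives a nonempty set $Z$ of *portals* that meets all of them, with
$$g=|Z|\le3\sqrt N\ln N+2\le5\sqrt N\ln N .$$
On a fixed path ending at a portal, every vertex is a portal or is followed by one within $R$ steps. The symmetric statement holds for fixed paths starting at a portal. In particular, for every $v\in V$ the sets
$$Z^+(v)=\{z\in Z:d_D(v,z)\le R\},\qquad Z^-(v)=\{z\in Z:d_D(z,v)\le R\}$$
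are nonempty.

**Step 2: The flow.** We introduce nonnegative variables $f_e$ for $e\in E$, $a_{uz}$ for surplus $u$ and $z\in Z^+(u)$, and $c_{zv}$ for deficit $v$ and $z\in Z^-(v)$. Undefined variables are zero. Consider the model
$$\min\sum_{e\in E}f_e\tag{5}$$
subject to
$$\sum_z a_{uz}=b(u)\ \text{ for surplus }u,\qquad \sum_z c_{zv}=-b(v)\ \text{ for deficit }v,\tag{5.1}$$
$$\sum_u a_{ux}+\sum_{e\text{ entering }x}f_e=\sum_v c_{xv}+\sum_{e\text{ leaving }x}f_e\quad\text{for }x\in V.\tag{5.2}$$
This is a minimum-cost flow problem with integer supplies, and it is feasible because $D$ is strongly connected. By the integrality and complementary slackness theorems for such problems [14], it has an integer optimum, and there is a potential $\psi:V\to\mathbb R$ such that every optimal solution satisfies:

- (i) if $f_{xy}>0$, then $\psi(y)=\psi(x)+1$;
- (ii) if $a_{uz}>0$, then $z$ maximizes $\psi$ on $Z^+(u)$;
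- (iii) if $c_{zv}>0$, then $z$ minimizes $\psi$ on $Z^-(v)$.

Take an integer optimum. By (i), $f$ is a sum of at most $B$ unit flows along paths between portals. Replace each path by the fixed shortest path with the same ends. The solution remains optimal, so $\psi$ increases along these fixed paths.

Let $F$ be the subgraph formed by the edges with positive flow. Suppose that $F$ contains a cycle when directions are ignored. By (i), the cycle has equally many edges in each direction. We may thus push flow around it until an edge drops out, keeping the solution integral and optimal. After repeating this, $F$ is a forest.

No edge has been added to $F$, so every vertex $x$ of $F$ still lies on a fixed path between portals along which $\psi$ increases. By Step 1, some portal in $Z^+(x)$ has potential at least $\psi(x)$, and some portal in $Z^-(x)$ has potential at most $\psi(x)$. Together with (ii) and (iii), this shows that for every vertex $x$ of $F$,
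$$a_{xz}>0\ \Rightarrow\ \psi(z)\ge\psi(x),\qquad c_{zx}>0\ \Rightarrow\ \psi(z)\le\psi(x).\tag{6}$$

By (5.2), all leaves of $F$ are portals. Hence at most $g$ vertices have degree three or more in $F$. Call these vertices and all portals *stations*. Every other vertex of $F$ has one entering and one leaving edge, with equal flow. So $F$ splits into at most $2g$ directed paths between stations, with no station in their interiors. We call them *threads*. A thread $T$ has $k_T$ interior vertices and constant flow $f_T\le B$.

**Step 3: The main term.** We claim that
$$\sum_T k_T\,h(f_T)\le\Phi(\mathbf b).\tag{7}$$
For an integer $t\ge1$, let $Q_t$ be the set of interior vertices of threads with flow at least $t$. Suppose that $Q_t\neq\emptyset$, and choose $x\in Q_t$ with least potential. At least $t$ units of flow pass through $x$. By (i), each of them entered $D$ at a portal of potential less than $\psi(x)$. Therefore the set
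$$X=\{u:\ a_{uz}>0\text{ for some }z\text{ with }\psi(z)<\psi(x)\}$$
of surplus vertices has $b(X)\ge t$. By (6) and the choice of $x$, it is disjoint from $Q_t$. Symmetrically, a vertex of $Q_t$ with greatest potential yields a set $Y$ of deficit vertices, disjoint from $Q_t$, with $b(Y)\le-t$.

Now $\sigma_{|X|}\ge b(X)\ge t$ and $\sigma_{N-|Y|}\ge b(V\setminus Y)\ge t$. By concavity, $\sigma_i\ge t$ whenever $|X|\le i\le N-|Y|$. Since $|Q_t|\le N-|X|-|Y|$, we obtain
$$|Q_t|\le\big|\{i:\sigma_i\ge t\}\big|,$$
which also holds when $Q_t$ is empty. Multiplying by $h(t)-h(t-1)\ge0$ and summing over $t$ gives (7).

**Step 4: The extension.** Put $a_z=\sum_u a_{uz}$ and $c_z=\sum_v c_{zv}$. We add the following parts, each with its own nominal vertices.

- For each thread $T$, add a pipe along $T$ with load $f_T$.
- For each portal $z$ with $a_z>0$, add an *inlet*, which is a free pipe of length $R$ and load $a_z$. Add a junction from the surplus vertices, with $u$ listed $a_{uz}$ times, to the starts of its lanes.
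- For each portal $z$ with $c_z>0$, add an *outlet*, which is a free pipe of length $R$ and load $c_z$. Add a junction from the ends of its lanes to the deficit vertices, with $v$ listed $c_{zv}$ times.
- For each station $z$, add a *central junction*. Its first list consists of the lane ends of the inlet of $z$ and of the pipes along threads ending at $z$. Its second list consists of the lane starts of the outlet of $z$ and of the pipes along threads starting at $z$. The lists have equal length by (5.2).

Each lane is preceded and followed by one junction path. The net effect is that every surplus vertex $u$ gains $b(u)$ more out-edges than in-edges, every deficit vertex $v$ gains $-b(v)$ more in-edges than out-edges, and every other vertex gains equally many of each. So the resulting digraph $H$ is balanced. It has no parallel edges and no new 2-cycles.

**Step 5: Distances.** Fix $s\in V$ and put $\varphi(v)=d_D(s,v)$ for $v\in V$. Extend $\varphi$ to $H$ as follows.

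| Vertices | Value of $\varphi$ |
|---|---|
| layer $j$ of the pipe along $z_0\to\dots\to z_\ell$ | $\varphi(z_j)$ |
| central junction of $z$ | $\varphi(z)$ |
| junction before the inlet of $z$ | $\varphi(z)-R$ |
| layer $j$ of the inlet of $z$ | $\varphi(z)-R+j$ |
| layer $j$ of the outlet of $z$ | $\varphi(z)+j$ |
| junction after the outlet of $z$ | $\varphi(z)+R$ |

If $a_{uz}>0$, then $\varphi(z)-R\le\varphi(u)$, because $d_D(u,z)\le R$. Similarly, if $c_{zv}>0$, then $\varphi(v)\le\varphi(z)+R$. With these two facts, the table shows that $\varphi$ increases by at most one along every edge of $H$. Hence $d_H(s,v)\ge d_D(s,v)$ for all $v\in V$, and the extension is isometric.

**Step 6: Counting.** By (2), (4) and (7), the pipes along threads use at most $\Phi(\mathbf b)+8g\sqrt B$ nominal vertices. Each central junction needs at most $\omega(B)$ vertices, so together they use at most $4g\sqrt B$.

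The inlet of $z$ has at most $2(R+1)\sqrt{a_z}\le6\sqrt{Na_z}$ vertices. Since $a_{uz}\le\min\{N,a_z\}\le\sqrt{Na_z}$, its junction needs at most $2\sqrt{Na_z}$. As $\sum_z a_z=B$, the Cauchy–Schwarz inequality bounds the total for all inlets and their junctions by $8\sqrt{NgB}$. The same holds for the outlets. Using $g\le N$, we conclude that
$$\eta(D)\le\Phi(\mathbf b)+28\sqrt{NgB}\le\Phi(\mathbf b)+63\,N^{3/4}\sqrt{B\ln N}.\qquad\square$$

Theorems 1 and 2, together with (3), answer our question.

**Corollary 1:** Let $\eta^*(\mathbf b)$ be the maximum of $\eta(D)$ over strongly connected digraphs with the admissible imbalance sequence $\mathbf b$. Then
$$\Phi(\mathbf b)\le\eta^*(\mathbf b)\le\big(1+252\,N^{-1/4}\sqrt{\ln N}\big)\Phi(\mathbf b).$$

**Corollary 2:** The maximum of $\eta(D)$ over strongly connected digraphs of order $N$ is $(\pi/8+o(1))N^2$, and the same is true over strongly connected tournaments. If $\eta(D)\ge(\pi/8-o(1))N^2$, then $D$ differs from a transitive tournament in $o(N^2)$ edges.

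**Proof:** By (1), (2) and concavity,
$$\Phi(\mathbf b)\le\sum_{i=1}^{N-1}\sqrt{i(N-i)}\le\int_0^N\sqrt{x(N-x)}\,dx=\frac{\pi N^2}{8}.$$
For the lower bound, let $T_N$ be the tournament with edges $v_i\to v_{i+1}$ and $v_j\to v_i$ for $j\ge i+2$. Here $b(\{v_1,\dots,v_i\})=i(N-i)-2$. Lemma 2 with $A=\{v_1\}$ gives
$$\eta(T_N)\ge\sum_{i=1}^{N-1}h\big(i(N-i)-2\big)=\frac{\pi N^2}{8}-O(N).$$

For the last statement, label the vertices of $D$ so that $b(v_i)=b_i$. Theorem 2 gives $\sum_i\big(\sqrt{i(N-i)}-\sqrt{\sigma_i}\big)=o(N^2)$. The terms are nonnegative, and $\sqrt{i(N-i)}+\sqrt{\sigma_i}\le N$, so $\sum_i\big(i(N-i)-\sigma_i\big)=o(N^3)$. This sum equals the total of $j-i$ over all forward edges $v_i\to v_j$ that are present and all backward edges $v_j\to v_i$ that are absent. For each $\varepsilon>0$, at most $\varepsilon N^2$ pairs $i<j$ have $j-i\le\varepsilon N$. So there are $o(N^2)$ such edges. □

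**Corollary 3:** If $N<m=o(N^2)$, the maximum of $\eta(D)$ over strongly connected digraphs with $N$ vertices and $m$ edges is $(1+o(1))\,N\,h(m-N)$.

**Proof:** The upper bound follows from Corollary 1 and $\sigma_i\le B\le m-N$. For the lower bound, put $a=\omega(m-N)$. Take the path $v_1\to\dots\to v_N$ and add $m-N+1$ edges from its last $a$ vertices to its first $a$ vertices, including $v_N\to v_1$. For $a\le i\le N-a$ we have $b(\{v_1,\dots,v_i\})=m-N$. Lemma 2 gives $\eta(D)\ge(N-2a+1)\,h(m-N)$. □

### 3.2. Inferences on $p$-Clan Digraphs

The digraphs in Theorem 1 have diameter $N-1$. For a $p$-Clan, the factor $N$ is replaced by $p$, and the two extreme imbalances appear as a separate term.

**Theorem 3:** Let $\mathbf b$ be admissible. If $p\ge5$, every $p$-Clan $D$ with imbalance sequence $\mathbf b$ satisfies
$$\eta(D)\le b_1+|b_N|+(p-1)\,\omega(B).$$
If $9\le p<N$, some $p$-Clan $D$ with imbalance sequence $\mathbf b$ satisfies
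$$\eta(D)\ge b_1+|b_N|+(p-8)\Big(\sqrt{(1-p/N)B}-1\Big).$$

**Proof:** For the upper bound, add a free pipe of length $p-4$ and load $B$. Join the surplus vertices to its lane starts by one junction, and its lane ends to the deficit vertices by another, listing each original vertex $v$ exactly $|b(v)|$ times. This balances the digraph with at most
$$\max\{b_1,\omega(B)\}+(p-3)\,\omega(B)+\max\{|b_N|,\omega(B)\}$$
nominal vertices. Every passage through the nominal part has length $p$, so no distance shrinks.

For the lower bound, choose $q$ with $\sigma_q=B$. By (1), $\sigma_i\ge(1-p/N)B$ for all integers $i$ in a closed subinterval of $(0,N)$ that has length $p$ and contains $q$. Choose integers $r\le q\le s$ in this interval with $s-r=p-5$. Put $A=\{v_1,\dots,v_r\}$ and $C=\{v_{s+1},\dots,v_N\}$. The prescribed imbalances are nonnegative on $A$ and nonpositive on $C$.

Start from the digraph $G$ of Lemma 1 and add the path
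$$v_1\to v_{r+1}\to v_{r+2}\to\dots\to v_s\to v_N .$$
Join $v_1$ by a 2-cycle to every other vertex of $A$ not already adjacent to it, and do the same for $v_N$ and $C$. The resulting digraph $D$ has imbalance sequence $\mathbf b$. The added path and the edge $v_N\to v_1$ form a cycle $\Gamma$ with $p-3$ vertices.

Every vertex of $A\setminus\{v_1\}$ has an edge to $v_1$, and every vertex of $C\setminus\{v_N\}$ has an edge from $v_N$. Suppose that $y\in A\setminus\{v_1\}$ did not receive a 2-cycle. In $G$ it has an out-edge and nonnegative imbalance, so it has an in-neighbor. By transitivity it has an in-neighbor $x$ of in-degree zero in $G$. This $x$ has negative imbalance, so it lies in $\Gamma$ or in $C$. Thus every vertex of $A$ is within two steps from $\Gamma$. Symmetrically, every vertex of $C$ reaches $\Gamma$ within two steps. The diameter of $D$ is therefore at most $2+(p-4)+2=p$.

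In an isometric Eulerian extension, take the distance levels from $A$. For $1\le j\le p-5$, the only original vertex of $\Lambda_j$ is $v_{r+j}$, and $v_N\in\Lambda_{p-4}$. The vertex $v_1$ has at least $b_1$ nominal out-neighbors, all in $\Lambda_1$. The vertex $v_N$ has at least $|b_N|$ nominal in-neighbors, all in levels $p-5$ or later. By Lemma 2, the levels $2,\dots,p-6$ contain at least $\sum_{j=2}^{p-7}h(\sigma_{r+j})$ further nominal vertices. Now apply (2). □

**Corollary 4:** If $p\to\infty$, $p=o(N)$ and $B\to\infty$, the maximum of $\eta(D)$ over $p$-Clans with imbalance sequence $\mathbf b$ is $b_1+|b_N|+(1+o(1))\,p\sqrt B$.

### 3.3. Summary of Inferences

If the network only has to be an induced subgraph of the extension, then $M$ nominal vertices are necessary, and sufficient by Proposition 1. If its distances must be kept, the worst case is as follows.

| Known about the network | Nominal vertices, asymptotically |
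|---|---|
| imbalance sequence | $\Phi(\mathbf b)$ |
| order | $\pi N^2/8$ |
| order and size, with $N<m=o(N^2)$ | $N\,h(m-N)$ |
| imbalance sequence and diameter bound, as in Corollary 4 | $b_1-b_N+p\sqrt B$ |

## 4. WORKED EXAMPLES

*Sample 1:* The tournament $T_N$ has diameter $N-1$, with $M=N-3$ and $B=\lfloor N^2/4\rfloor-2$. Let $N\ge8$, and balance $T_N$ with a single junction of $M$ vertices, as in [1]. The result has $2N-3$ vertices, no 2-cycles, and minimum degree at least $\lfloor N/4\rfloor$. By Knyazev's bound, its diameter is less than 20. So the diameter estimate in Section 3.3 of [1] is not valid in general. Keeping the distance from $v_1$ to $v_N$ requires about $0.39N^2$ nominal vertices.

*Sample 2:* Let $N\ge4$ be even, and add the chord $v_N\to v_2$ to the cycle $v_1\to\dots\to v_N\to v_1$. Lemma 2 gives $\eta\ge(N-2)h(1)=(N-2)/2$. Equality holds, because we can add a path $v_{j-1}\to v_j'\to v_{j+1}$ through a nominal vertex $v'_j$ for each $j=3,5,\dots,N-1$. This shows why $h(t)$ cannot be replaced by $\sqrt t$ when the imbalance is small.

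*The CB network:* The giant component reported in [1] has $N=16{,}406$, $m=166{,}791$ and diameter 6. Hence $B\le150{,}385$ and $\omega(B)\le388$, and Theorem 3 gives $\eta\le2M+1{,}940$. The digraph of Corollary 3 with the same order and size needs at least $15{,}631\times387$ nominal vertices, which exceeds six million.

## 5. CONCLUSIONS

For every imbalance sequence, the profile area $\Phi$ gives asymptotically the worst-case number of vertices needed to make a network Eulerian without shortcuts. The largest profile is a semicircle, which explains the constant $\pi/8$.

Two refinements remain open. We have not determined the true order of the error term in Theorem 2. We also do not know the leading constant for dense $p$-Clans with $p\sim\lambda N$ and $0<\lambda<1$.

## Appendix A: Hardness of Computing $\eta$

**Theorem:** Unless P = NP, $\eta(D)$ cannot be approximated within any constant factor in polynomial time.

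**Proof:** It is NP-hard to approximate the optimum of Set Cover within any constant factor (see [15]). Take an instance with $n$ elements, $k\ge2$ sets and optimum $\tau\le n$. We construct $D$ with $\tau\le\eta(D)\le\tau+1$.

Let $W$ consist of $n$ copies of each set. Let $U$ consist of the elements and $n(k-1)$ dummy vertices. Add edges from each element to all copies of the sets containing it, and from each dummy to all of $W$. For each such edge $u\to w$, add a private path of length $2n+3$ from $w$ to $u$. Finally, fix a bijection from $W$ to $U$ and add one more such path for each of its pairs. The digraph is strongly connected, with imbalance $1$ on $U$, $-1$ on $W$ and $0$ elsewhere. Every distance from $U$ to $W$ is either 1 or greater than $2n+3$.

Given an optimal cover, assign each element to a chosen set containing it. For each chosen set, add a nominal vertex with edges from its assigned elements and equally many edges to its copies. One more nominal vertex joins the dummies to the remaining vertices of $W$. Every two-step path through a nominal vertex runs parallel to an edge, so $\eta(D)\le\tau+1$.

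Conversely, take an optimal extension, which has at most $n+1$ nominal vertices. Let $z$ be a nominal out-neighbor of an element. Continue from this edge along unused new edges for as long as possible. The trail can stop only at a vertex $w\in W$. Every new edge has a nominal end, so $d_H(z,w)\le2n+1$. Hence every element with an edge to $z$ belongs to the set represented by $w$. Every element has a nominal out-neighbor, so $\tau\le\eta(D)$. □

## Appendix B: Estimation of the Diameter without an Extension

The edges of a strongly connected non-Eulerian digraph can be partitioned into $B$ trails and no fewer. The bounds of [11] thus concern $B\le\delta-2$. The following theorem agrees with their sharp bound at $B=\delta-2$ and continues beyond it.

**Theorem:** Let $4\le k\le\delta+1$ and $B_k=(k-3)(\delta+1-k/2)$. A strongly connected digraph with minimum out-degree $\delta$ and $B<B_k$ has diameter less than $kN/(\delta+2)+k$. On the other hand, there are arbitrarily large strongly connected digraphs with minimum out-degree $\delta$, $B=B_k$ and diameter greater than $kN/(\delta+1)-2k$.

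**Proof:** Take the distance levels from any vertex. Suppose that $k$ consecutive nonempty levels have sizes $y_1,\dots,y_k$ with sum at most $\delta+1$. Let $S$ be the union of the first of them and all earlier levels. At most $y_1y_2$ edges leave $S$. For $2\le j\le k-1$, each vertex in the $j$th of these levels sends at least $\delta+1-(y_2+\dots+y_{j+1})$ edges into $S$.

Increase the number $y_1$ until $\sum_j y_j=\delta+1$. Both estimates remain true, so
$$B\ge b(S)\ge\sum_{j=2}^{k-1}y_j\Big(y_1+\sum_{l=j+2}^k y_l\Big)-y_1y_2=\sum y_iy_j,\tag{8}$$
where the last sum is over the unordered pairs that are non-adjacent in the cycle $1,2,\dots,k$. Since $y_iy_j\ge y_i+y_j-1$, this sum is at least $(k-3)(\delta+1)-k(k-3)/2=B_k$. So if $B<B_k$, any $k$ consecutive nonempty levels contain at least $\delta+2$ vertices. This proves the first claim.

For the second, take classes $V_1,\dots,V_{rk}$ with $r\ge2$. Let $|V_j|=\delta+2-k$ if $k$ divides $j$, and $|V_j|=1$ otherwise. Any $k$ consecutive classes then contain $\delta+1$ vertices. Give each vertex of $V_j$ edges to all other vertices of the classes $V_i$ with $j-k+2\le i\le j+1$. Also make the first $k$ classes a complete digraph, and likewise the last $k$ classes. The result is strongly connected, with minimum out-degree $\delta$ and diameter at least $rk-2k+1$, where $r=N/(\delta+1)$.

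Vertices outside the two complete digraphs have in-degree and out-degree $\delta$. In the first complete digraph every out-edge of a vertex lies in a 2-cycle, so imbalances there are nonnegative. Symmetrically, they are nonpositive in the last. Therefore
$$B=\sum_{i\le k<j,\ \ 2\le j-i\le k-2}|V_i||V_j| .$$
This is the last sum in (8) with $y_j=|V_j|$. At most one of $y_1,\dots,y_k$ exceeds 1, so the sum equals $B_k$. □

For $k=\delta+1$ we have $B_k=\binom{\delta}{2}-1$, and the examples have diameter $N-O(\delta)$. This is therefore the exact total imbalance at which minimum out-degree $\delta$ stops forcing the diameter below a fixed fraction of $N$.
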